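# A Short Convergence Proof for a Distributed Subgradient Method with Time-Varying Costs and Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract**— We revisit the convergence theorem of Cavalcante and Stańczak for networks in which the agents hold time-varying, non-negative convex costs with a common zero. Each agent alternates a subgradient step with a damped consensus step over noisy links. The theorem gives almost sure convergence to a consensus point when the common zero set has an interior point. With bounded subgradients and a regularity condition, it also locates the limit. We give a short proof of all four parts of the theorem, for a square-integrable initial state and for consensus matrices and zero-mean, bounded-variance noise that are independent of each other and of the past. The proof treats the consensus step as an averaged mapping, so that one inequality controls both the subgradient updates and the disagreement among agents. The only convergence theorem quoted is the one for non-negative supermartingales. Two examples show that independence from the past and, for the location of the limit, boundedness of the subgradients cannot be omitted.

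## I. INTRODUCTION

In distributed estimation, agents often turn a stream of measurements into a sequence of private convex costs and look for a point that minimizes as many of these costs as possible. A common type of algorithm repeats two operations:

1) *Local optimization step:* every agent moves along a subgradient of its current cost.

2) *Consensus step:* every agent mixes the result with the values received from its neighbors.

For one agent, this is the adaptive projected subgradient method of Yamada and Ogura [2]. Networks with time-varying costs and exact communication were treated in [3], and networks with fixed costs and noisy links in [4]. Cavalcante and Stańczak [1, Theorem 2] handled time-varying costs and noisy links together. Later studies allow richer communication models under hypotheses that [1] does not impose. The study in [5] takes the mean consensus matrices to be non-negative and assumes that the outputs of the local step are bounded. The study in [6] uses stochastic mean matrices and power-law damping. We know of no proof under the hypotheses of [1] other than the original one.

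The present study simplifies each stage of that proof.

- The original starts from a five-part lemma, mostly about the means of the consensus matrices. We use one estimate, obtained from the triangle inequality and the formula for the squared norm of a convex combination. The mean matrices never appear.
- The original derives two recursions and applies a stochastic quasi-Fejér theorem to each. The second has a state-dependent error, which is controlled by a moment bound from the first. We need one recursion, and its error is deterministic.
- To obtain convergence, the original compares two accumulation points, with a hyperplane argument in one case and strict convexity in the other. We observe that the distance to *every* consensus point converges and that one of these points is an accumulation point.
- For the location of the limit, the original refers the reader to the noiseless analysis. We prove it in full with one convex combination.

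The individual tools are known; our contribution is the shorter route through them. The estimate for the local step goes back to Polyak [7] and is the one used in [1]. The convex combination formula is the standard tool for Krasnosel'skiĭ–Mann iterations. Our use of it is closest to that of Combettes and Pesquet [8, Theorem 2.5], whose summability condition on the errors excludes noise of constant variance here. Stochastic iterations of a fixed mapping are also studied in [9], [10], and iterations over random networks in [11]. The compensated supermartingale is the device of Robbins and Siegmund [12]. The extension of convergent distances to an affine hull can be found in Arakcheev and Bauschke [13], and the passage from there to convergence is the usual Opial argument. The convex combination with an interior point goes back to Gubin, Polyak, and Raik [14], and the description of the limit originates in [2].

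Section II fixes notation, and Section III describes the problem. Section IV states the algorithm and the theorem. Section V gives the two examples, one of which shows that the independence assumption printed in [1] must be read as independence from the past. The proofs are in the appendices.

## II. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $d(x,C)$ for the distance from $x$ to a set $C$. Relations between random variables hold almost surely (a.s.). A subgradient of a convex function $\Theta:\mathbb R^M\to\mathbb R$ at $h$ is a vector $\Theta'(h)$ such that

$$\Theta(h)+\langle x-h,\Theta'(h)\rangle\le\Theta(x)\qquad\text{for all }x\in\mathbb R^M. \tag{1}$$

For vectors $a,b$ and a scalar $\beta$, expanding both sides gives

$$\|(1-\beta)a+\beta b\|^2=(1-\beta)\|a\|^2+\beta\|b\|^2-\beta(1-\beta)\|a-b\|^2. \tag{2}$$

We quote Doob's convergence theorem in the following form [15, Ch. 11].

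**Theorem 1:** Let $\{X[i]\}$ be non-negative random variables adapted to a filtration $\{\mathcal F_i\}$. Suppose that $E[X[0]]<\infty$ and that $E[X[i+1]\mid\mathcal F_i]\le X[i]$ for every $i$. Then $E[X[i]]\le E[X[0]]$ for every $i$, and $X[i]$ converges a.s. to a finite limit.

## III. PROBLEM FORMULATION

The setting is that of [1]. At time $i=0,1,\ldots$, agent $k\in\mathcal N:=\{1,\ldots,N\}$ holds a convex function $\Theta_k[i]:\mathbb R^M\to[0,\infty)$. Define the closed convex sets

$$\Upsilon_k[i]:=\{h\mid\Theta_k[i](h)=0\},\qquad \Upsilon[i]:=\bigcap_{k\in\mathcal N}\Upsilon_k[i],\qquad \Upsilon^\star:=\bigcap_{i\ge0}\Upsilon[i].$$

**Assumption 1:** The set $\Upsilon^\star$ is nonempty.

The goal of the agents is agreement on a point of

$$\Upsilon:=\overline{\bigcup_{i\ge0}\ \bigcap_{j\ge i}\Upsilon[j]}, \tag{3}$$

the closure of the set of points at which all but finitely many costs vanish.

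Let $h_k[i]\in\mathbb R^M$ be the estimate of agent $k$, and stack these estimates into $\psi[i]\in\mathbb R^{MN}$. The *consensus subspace* is $\mathcal C:=\{\mathbf 1_N\otimes h\mid h\in\mathbb R^M\}$. We denote the orthogonal projection onto $\mathcal C$ by $J$ and put $Q:=I-J$, so that $\|Q\psi[i]\|$ measures disagreement. An *ideal estimate* is a vector $\psi^\star=\mathbf 1_N\otimes h^\star$ with $h^\star\in\Upsilon^\star$.

## IV. THE ALGORITHM AND ITS CONVERGENCE

In the local step, agent $k$ selects a subgradient $g_k[i]:=\Theta_k'[i](h_k[i])$ and a step size $\mu_k[i]$, and it computes

$$z_k[i]:=h_k[i]-\mu_k[i]\alpha_k[i],\qquad \alpha_k[i]:=\frac{\Theta_k[i](h_k[i])}{\|g_k[i]\|^2}\,g_k[i]. \tag{4}$$

If $g_k[i]=0$, we set $\alpha_k[i]:=0$. In that case $\Theta_k[i](h_k[i])=0$, by (1) and Assumption 1. With $z[i]$ denoting the stacked vectors $z_k[i]$, the consensus step is

$$\psi[i+1]=(1-\beta[i])\,z[i]+\beta[i]\big(P[i]z[i]+n[i]\big). \tag{5}$$

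Here $\beta[i]$ is a deterministic damping weight, $n[i]$ is the communication noise, and $P[i]$ is a matrix of the following kind.

**Definition 1** ([1], [3]): Let $\epsilon\in(0,1]$. A random $MN\times MN$ matrix $P$ is an *$\epsilon$-random consensus matrix* if

1) $Pv=v$ for all $v\in\mathcal C$;

2) $\|E[P^TQP]\|_2\le1-\epsilon$;

3) $\|E[P^TP]\|_2=1$.

The definition in [1] also requires the blocks of $P$ to respect the communication graph. The proof does not need this requirement.

The next lemma shows that a damped consensus step lowers the mean squared norm in proportion to the squared disagreement, with no remainder term.

**Lemma 1:** Let $P$ be an $\epsilon$-random consensus matrix, and put $\delta:=1-\sqrt{1-\epsilon}>0$. For all $v\in\mathbb R^{MN}$ and $\beta\in[0,1]$,

$$E\|(1-\beta)v+\beta Pv\|^2\le\|v\|^2-\delta^2\beta(1-\beta)\|Qv\|^2. \tag{6}$$

*Proof:* The argument is in Appendix I.

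**Assumption 2:**

1) Every $P[i]$ is an $\epsilon$-random consensus matrix, with the same $\epsilon$.

2) There is a filtration $\{\mathcal F_i\}$ such that, for every $i$, the variables $\psi[i]$, $\mu_k[i]$, $\alpha_k[i]$ ($k\in\mathcal N$) are $\mathcal F_i$-measurable, and $P[i]$, $n[i]$, $\mathcal F_i$ are mutually independent.

3) $E\|\psi[0]\|^2<\infty$, and the noise satisfies $E[n[i]]=0$ and $E\|n[i]\|^2\le\sigma^2<\infty$ for every $i$.

With deterministic step sizes and a measurable rule for selecting subgradients, one takes $\mathcal F_i$ to be generated by $\psi[0],\ldots,\psi[i]$.

**Theorem 2** ([1, Theorem 2]): Let Assumptions 1 and 2 hold for the iteration (4)–(5). Suppose that $\beta[i]\in[0,1]$, $\sum_i\beta[i]=\infty$, and $\sum_i\beta[i]^2<\infty$. Suppose also that $\mu_k[i]\in[\epsilon',2-\epsilon'']$ for constants $\epsilon',\epsilon''>0$.

1) With probability one, $\|\psi[i]-\psi^\star\|^2$ converges for all ideal estimates $\psi^\star$ simultaneously, so $\{\psi[i]\}$ is bounded and has an accumulation point. For each $\psi^\star$, the sequence $\{E\|\psi[i]-\psi^\star\|^2\}$ is bounded. If the subgradients $\{g_k[i]\}$ are a.s. bounded, then $\Theta_k[i](h_k[i])\to0$ a.s. for every $k$.

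2) $\liminf_{i\to\infty}\|Q\psi[i]\|=0$ a.s.

3) If $\Upsilon^\star$ has an interior point $\tilde u$, then $\psi[i]$ converges a.s. to a random vector $\hat\psi=\mathbf 1_N\otimes\hat h\in\mathcal C$.

4) Let $\tilde u$ be an interior point of $\Upsilon^\star$, and let the subgradients be a.s. bounded. Suppose that, for almost every outcome and all $\eta,r>0$, there is $\xi>0$ (which may depend on the outcome) such that, for every $i$,

$$\left.\begin{aligned}&\textstyle\sum_k d(h_k[i],\Upsilon_k[i])>\eta\\ &\textstyle\sum_k\|\tilde u-h_k[i]\|\le r\end{aligned}\right\}\ \Longrightarrow\ \sum_k\Theta_k[i](h_k[i])\ge\xi. \tag{7}$$

Then the common limit $\hat h$ of the agents' estimates belongs to $\Upsilon$ a.s.

*Proof:* The argument is in Appendix II.

**Remark 1** (Relation to the statement in [1]): We have spelled out hypotheses on which the original argument also relies.

1) Assumption 2 of [1] mentions independence only from $\psi[i]$. However, the convergence theorem applied there, [1, Theorem 1], conditions on $\psi[0],\ldots,\psi[i]$. Example 1 below shows that the statement is false with independence from $\psi[i]$ alone.

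2) The condition $E\|\psi[0]\|^2<\infty$ is a hypothesis of [1, Theorem 1]. It is necessary for the moment bound in item 1.

3) In [1], boundedness of the subgradients is introduced in item 1, and items 3 and 4 inherit the preceding assumptions. We do not need it in item 3. Example 2 shows that item 4 fails without it.

## V. EXAMPLES: THE ROLE OF THE HYPOTHESES

This section is not used in the proofs. In both examples $N=M=1$ and $P[i]=1$, which satisfies Definition 1, and we drop the agent index.

### A. Independence from the current state alone

**Example 1:** Let $\Theta[i]\equiv0$, so that $\Upsilon^\star=\mathbb R$ and $\psi[i+1]=\psi[i]+\beta[i]n[i]$. Take any $\{\beta[i]\}$ allowed by Theorem 2. In $\mathbb R^2$, define

$$w[0]:=(1,0)^T,\qquad w[i+1]:=w[i]+\beta[i]u[i],$$

where $u[i]$ is $w[i]/\|w[i]\|$ rotated counterclockwise by $\pi/2$. For a standard Gaussian vector $G\in\mathbb R^2$, put $\psi[0]:=\langle w[0],G\rangle$ and $n[i]:=\langle u[i],G\rangle$. Then $\psi[i]=\langle w[i],G\rangle$. Since $u[i]\perp w[i]$, the noise $n[i]$ is standard Gaussian and independent of $\psi[i]$.

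The numbers $\|w[i]\|^2=1+\sum_{j<i}\beta[j]^2$ have a finite limit $\rho^2\ge1$. The polar angle of $w[i]$ has increments $\arctan(\beta[i]/\|w[i]\|)$, which tend to zero and have infinite sum. Hence $\{w[i]\}$ accumulates at every point of the circle of radius $\rho$. It follows that, almost surely,

$$\liminf_i|\psi[i]|=0<\rho\|G\|=\limsup_i|\psi[i]|.$$

Neither the iterates nor their distances to the ideal estimate $0$ converge.

### B. Unbounded subgradients

**Example 2:** Let $n[i]=0$, $\mu[i]=1$, $a_i:=1+2^{-i}$, $h[0]=a_0$, and

$$\Theta[i](h):=\max\{0,\ h,\ 2^{i+3}(h-a_{i+1})\}.$$

Every zero set is $(-\infty,0]$, so $\Upsilon=\Upsilon^\star=(-\infty,0]$. At $h=a_i$, only the third term attains the maximum, with value $4$ and slope $2^{i+3}$. By induction, (4) gives $h[i]=a_i$ for all $i$. Condition (7) holds with $\xi=4$, but $h[i]\to1\notin\Upsilon$.

## VI. CONCLUSIONS

Under the hypotheses of Theorem 2, the squared distance to an ideal estimate satisfies one descent inequality that accounts for both steps of the algorithm. This inequality gives the first two parts of the theorem. The other two are deterministic consequences: an interior point of $\Upsilon^\star$ makes the distances to all consensus points converge, and, with bounded subgradients and (7), the same point serves to place the limit in $\Upsilon$.

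## APPENDIX I: PROOF OF LEMMA 1

By Definition 1.1, $QPJ=0$, so $QPv=QPQv$. Definition 1.2 and Jensen's inequality therefore give

$$E\|QPv\|\le\big((Qv)^TE[P^TQP]\,Qv\big)^{1/2}\le\sqrt{1-\epsilon}\,\|Qv\|.$$

Since $\|v-Pv\|\ge\|Q(v-Pv)\|\ge\|Qv\|-\|QPv\|$, we obtain $E\|v-Pv\|\ge\delta\|Qv\|$, and hence

$$E\|v-Pv\|^2\ge\delta^2\|Qv\|^2.$$

By Definition 1.3, $E\|Pv\|^2\le\|v\|^2$. Taking expectations in (2) with $a=v$ and $b=Pv$ now yields (6). ∎

## APPENDIX II: PROOF OF THEOREM 2

Fix an ideal estimate $\psi^\star=\mathbf 1_N\otimes h^\star$. By (1), $\langle g_k[i],h_k[i]-h^\star\rangle\ge\Theta_k[i](h_k[i])$, so $\langle\alpha_k[i],h_k[i]-h^\star\rangle\ge\|\alpha_k[i]\|^2$. Expanding the square and using (4) gives

$$\|z_k[i]-h^\star\|^2\le\|h_k[i]-h^\star\|^2-\mu_k[i](2-\mu_k[i])\|\alpha_k[i]\|^2. \tag{8}$$

Put $v:=z[i]-\psi^\star$. Because $\psi^\star\in\mathcal C$, we have $Qv=Qz[i]$ and

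$$\psi[i+1]-\psi^\star=(1-\beta[i])v+\beta[i]P[i]v+\beta[i]n[i].$$

Take the conditional expectation of the squared norm given $\mathcal F_i$. By Assumption 2, we may hold $v$ fixed and integrate over $P[i]$ and $n[i]$, and the cross term with $n[i]$ vanishes. Lemma 1 and the sum of (8) over $k$ give

$$E\big[\|\psi[i+1]-\psi^\star\|^2\mid\mathcal F_i\big]\le\|\psi[i]-\psi^\star\|^2-y[i]+\sigma^2\beta[i]^2, \tag{9}$$

where

$$y[i]:=\epsilon'\epsilon''\sum_k\|\alpha_k[i]\|^2+\delta^2\beta[i](1-\beta[i])\|Qz[i]\|^2\ \ge0.$$

By (9), Theorem 1 applies to

$$X[i]:=\|\psi[i]-\psi^\star\|^2+\sum_{j<i}y[j]+\sigma^2\sum_{j\ge i}\beta[j]^2.$$

The middle term is non-decreasing and bounded by $\sup_iX[i]<\infty$, and the last term tends to zero. Thus, almost surely,

$$\sum_iy[i]<\infty\qquad\text{and}\qquad\|\psi[i]-\psi^\star\|^2\text{ converges}. \tag{10}$$

Let $\mathcal A$ be the affine hull of the ideal estimates. It is the affine hull of finitely many of them, and almost every outcome satisfies (10) for each of these. Fix such an outcome. The function

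$$x\mapsto\|\psi[i]-x\|^2-\|x\|^2=\|\psi[i]\|^2-2\langle\psi[i],x\rangle$$

is affine, so its convergence as $i\to\infty$ passes to affine combinations. Therefore

$$\|\psi[i]-x\|^2\text{ converges for every }x\in\mathcal A. \tag{11}$$

We now read off the four assertions.

1) Convergence of the distances, and hence boundedness of $\{\psi[i]\}$, follows from (11). The moment bound is $E\|\psi[i]-\psi^\star\|^2\le E[X[i]]\le E[X[0]]$. By (10), $\alpha_k[i]\to0$. If the subgradients are bounded, then $\Theta_k[i](h_k[i])=\|\alpha_k[i]\|\,\|g_k[i]\|\to0$.

2) Since $\sum_i\beta[i](1-\beta[i])=\infty$, (10) forces $\liminf_i\|Qz[i]\|=0$. The claim follows because $\alpha_k[i]\to0$ implies $\psi[i]-z[i]\to0$.

3) By items 1 and 2, $\{\psi[i]\}$ has an accumulation point $\hat\psi\in\mathcal C$. Since $\Upsilon^\star$ has an interior point, $\mathcal A=\mathcal C$. By (11), $\|\psi[i]-\hat\psi\|$ converges, and its limit is zero because a subsequence tends to zero.

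4) Choose $r>\sup_i\sum_k\|\tilde u-h_k[i]\|$. By item 1, $\sum_k\Theta_k[i](h_k[i])\to0$, so (7) forces $d(h_k[i],\Upsilon_k[i])\to0$ for every $k$. As $h_k[i]\to\hat h$, there are points $p_k[i]\in\Upsilon_k[i]$ with $p_k[i]\to\hat h$. For fixed $t\in(0,1)$, write

$$(1-t)\hat h+t\tilde u=(1-t)\,p_k[i]+t\Big[\tilde u+\frac{1-t}{t}\big(\hat h-p_k[i]\big)\Big].$$

The vector in brackets tends to the interior point $\tilde u$, so it lies in $\Upsilon^\star\subset\Upsilon_k[i]$ for all large $i$. By convexity, the left-hand side lies in $\Upsilon_k[i]$ for every $k$ and all large $i$. It therefore belongs to the closed set $\Upsilon$ in (3). Letting $t\downarrow0$ gives $\hat h\in\Upsilon$. ∎
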